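# Which search directions for semidefinite programming are attracted to the central path?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Todd compared twenty primal-dual search directions for semidefinite programming and reported that five of them (AHO, Toh, Gu, Half and J2) produced iterates close to the central path. We show that a local stability property singles out exactly these five. We consider feasible iterates and one full step per value of the path parameter. The problem is strictly feasible and has a strictly complementary solution with nonzero primal and dual parts.

If the parameter is reduced by any fixed ratio, the end of the path attracts the AHO, Half and J2 iterates. It attracts the Gu and Toh iterates in a weaker sense, provided the solution is unique and a generic eigenvalue condition holds. These two directions then also admit local quadratic convergence. For each of the other fifteen directions, the path is repelling below a ratio that does not depend on the problem. When the solution is unique, Half and J2 can follow the path with any order below $4/3$, and an example shows that this bound is sharp.

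**Key words:** semidefinite programming, search direction, central path, local convergence.

**AMS Subject classification:** 90C22, 90C51.

## 1 Introduction

We study the final iterations of primal-dual interior-point methods for the semidefinite program

$$(SDP)\qquad \min\{C\bullet X:\ A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\}$$

and its dual

$$(SDD)\qquad \max\{b^Ty:\ \textstyle\sum_i y_iA_i+S=C,\ S\succeq0\}.$$

The matrices are symmetric of order $n$, and the $A_i$ are linearly independent.

Todd [13] collected twenty search directions for these problems and determined which are scale-invariant, primal-dual symmetric, always well defined, and so on. He closed with an experiment in which five directions came close to the central path. He ranked AHO first in this respect, then Toh, then Gu, and then Half and J2 together. The H..K..M and NT directions solved his problems well but did not approach the path closely.

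None of the properties in [13] selects this list, and its last two members are unexpected. Half and J2 agree with NT whenever $X$ and $S$ commute. So do IHalf and J, which are absent from the list. We ask whether the five directions share a property that the other fifteen lack.

We model the end of a run by feasible iterates, with one full step from the path parameter $\mu_k$ to $\mu_{k+1}=\sigma\mu_k$, where $0<\sigma<1$. We assume strict feasibility and a strictly complementary solution with nonzero primal and dual parts. Informally, the path *attracts* if iterates that start near its end become asymptotically central. It *repels* if almost all of them leave a fixed neighborhood. Theorem 6.1 gives the following classification.

| Directions | Behavior of the path |
|---|---|
| AHO, Half, J2 | attracts for every $\sigma$ |
| Gu, Toh | attracts weakly for every $\sigma$, given a unique solution and a generic eigenvalue condition |
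| H..K..M, dual H..K..M, NT, X-MT, MTI, MTJ, MTW, S-MT, S-Chol-MT, V, V2 | attracts above, and repels below, $\sigma=3-2\sqrt2\approx0.172$ |
| IHalf, J | attracts above, and repels below, $\sigma=(3-\sqrt5)/2\approx0.382$ |
| Primal, SXS | repels for every $\sigma$ |

Theorem 6.2 then separates the five directions by the speed they allow when the solution is unique. AHO can follow the schedule $\mu_{k+1}=\mu_k^p$ for every $1<p<2$, and so can Gu and Toh under the generic condition. Half and J2 can do so for $1<p<4/3$, but in general not for $4/3<p<2$.

The closest earlier work concerns predictor-corrector methods. Kojima, Shida and Shindoh [6] gave an example exposing the difficulty of proving superlinear convergence for directions of H..K..M type. They overcame it by forcing asymptotic centrality, which they call tangential convergence. Luo, Sturm and Zhang [8] use repeated correctors for the same purpose with the NT direction. Okuno [11] combines tangential and centering steps in the Monteiro-Tsuchiya family. Sim [12] reviews the subject and treats feasibility problems, which our assumptions exclude.

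Fast local convergence of AHO is known [1, 7], and we include that direction for comparison. Ji, Potra and Sheng [4] obtain fast convergence for Monteiro-Zhang directions by assuming that the scaling matrices have bounded condition numbers. We use their idea, but for Gu and Toh we prove the boundedness. We know of no earlier superlinear convergence theorem for the Half, J2, Gu or Toh directions. These four cases, and their separation from the rest, are our main contribution.

Section 2 sets up coordinates along the central path, and Section 3 recalls the directions. Section 4 linearizes a full step. The Gu and Toh directions need a separate argument, given in Section 5. Section 6 proves the main theorems, and Section 7 discusses their scope.

## 2 The central path and preliminaries

We write $\|\cdot\|$ for the Frobenius norm and the operator norms it induces, and $\operatorname{sym}K:=(K+K^T)/2$. Since $S$ determines $y$, an iterate is a pair $z=(X,S)$. Let $\mathcal N$ be the space of symmetric matrices orthogonal to all the $A_i$. The pairs satisfying the linear constraints form a translate of $\mathcal N\times\mathcal N^\perp$, and measure zero refers to this affine space.

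We assume throughout:

**(A1)** Both problems are strictly feasible, some optimal pair has $X+S\succ0$, $b\ne0$, and $C$ is not in the span of the $A_i$.

Let $z_\mu=(X_\mu,S_\mu)$ be the central path, so that $X_\mu S_\mu=\mu I$. Halická [3] proved that under strict complementarity it extends analytically to $\mu=0$. We denote its value and derivatives there by $z_*,\dot z_*,\ddot z_*$. The identity $\dot X_*S_*+X_*\dot S_*=I$ shows that $X_*+S_*\succ0$. The last two conditions in (A1) give $0<r<n$, where $r:=\operatorname{rank}X_*$.

Some results need further assumptions:

**(A2)** The optimal pair is unique.

**(A3)** The matrix $\Gamma:=\dot X_*\dot S_*$ has $n$ distinct eigenvalues.

Proposition 5.2 shows that (A3) is generic.

**Attraction.** Fix a direction and a rule generating $\mu_0>\mu_1>\cdots$ from $\mu_0$. We obtain $z^{k+1}$ by adding to $z^k$ the direction with target $\nu=\mu_{k+1}$. Put

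$$\delta(z,\mu):=\|X^{1/2}SX^{1/2}/\mu-I\|,\qquad \delta_k:=\delta(z^k,\mu_k).$$

Call $z^0$ *$\beta$-trapped* if every linear system encountered has a unique solution, every iterate is strictly feasible, and $\delta_k\le\beta$ for all $k\ge0$.

- The path *attracts* if for each $\beta>0$ there are $\bar\mu,\eta>0$ such that, when $\mu_0\le\bar\mu$, every strictly feasible $z^0$ with $\delta_0\le\eta$ is $\beta$-trapped and has $\delta_k\to0$.
- It *attracts weakly* if the same holds with $\eta$ allowed to depend on $\mu_0$.
- It *repels* if there are $\beta,\bar\mu>0$ such that, for each $\mu_0\le\bar\mu$, the $\beta$-trapped points have measure zero.

Weak attraction excludes repulsion.

**Coordinates.** By Rellich's theorem [5, Chapter II, §6], $X_\mu=QDQ^T$ with $Q$ orthogonal and $D=\operatorname{diag}(d_i)$, both analytic at $\mu=0$. Order the indices so that $d_i$ has a positive limit for $i\le r$. For $i>r$, $d_i/\mu$ has a finite positive limit, because $\mu/d_i$ is an eigenvalue of $S_\mu$. Put $P=P_\mu:=D^{-1/2}Q^T$ and

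$$\hat X:=PXP^T=I+U,\qquad \hat S:=\mu^{-1}P^{-T}SP^{-1}=I+T,\qquad E:=U+T. \tag{1}$$

The linear constraints say that $U\in\mathcal N_\mu:=P\mathcal NP^T$ and $T\in\mathcal N_\mu^\perp$. Thus $U=\mathcal P_\mu E$ and $T=\mathcal Q_\mu E$, where $\mathcal P_\mu$ and $\mathcal Q_\mu$ are the orthogonal projections onto these spaces. We call $E$ the *coordinate of $z$ at $\mu$*. We have $\|E\|=O(\|z-z_\mu\|/\mu)$, and $\|E\|<1$ implies strict feasibility.

For a matrix with positive eigenvalues $\lambda_i$, let $\psi:=\sum_i(\lambda_i-1-\ln\lambda_i)$. Since $U\bullet T=0$, a strictly feasible pair satisfies $\psi(\hat X\hat S)=\psi(\hat X)+\psi(\hat S)$. Expanding both sides gives

$$\delta/2\le\|E\|\le2\delta\quad\text{whenever either $\delta$ or $\|E\|$ is sufficiently small.} \tag{2}$$

We can therefore use $\|E\|$ in place of $\delta$.

Partition matrices into blocks of orders $r$ and $n-r$, and put $I_1:=\operatorname{diag}(I,0)$ and $I_2:=I-I_1$. Let $\mathcal S_{11}$, $\mathcal S_{12}$ and $\mathcal S_{22}$ be the spaces of symmetric matrices supported on the first diagonal block, the off-diagonal blocks and the second diagonal block.

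For $\nu=\sigma\mu$, put $H_\mu:=P_\nu P_\mu^{-1}$. A difference of coordinates at $\mu$ is converted to the corresponding difference at $\nu$ by the operator

$$\mathcal RE:=H_\mu(\mathcal P_\mu E)H_\mu^T+\sigma^{-1}H_\mu^{-T}(\mathcal Q_\mu E)H_\mu^{-1}. \tag{3}$$

**Lemma 2.1** *As $\mu\to0$, the following hold.*

*(a) $\|\mathcal R\|\le2n/\sigma$. For fixed $\sigma$, $H_\mu\to H:=I_1+\sigma^{-1/2}I_2$.*

*(b) $\mathcal P_\mu=\mathcal P_0+O(\sqrt\mu)$, where $\mathcal P_0$ is an orthogonal projection that leaves $\mathcal S_{11}$, $\mathcal S_{12}$ and $\mathcal S_{22}$ invariant.*

*(c) $\mathcal P_\mu I=I_2+O(\sqrt\mu)$ and $\mathcal Q_\mu I=I_1+O(\sqrt\mu)$.*

*(d) Under (A2), $\mathcal P_0$ vanishes on $\mathcal S_{11}$, and $\mathcal Q_0:=\lim\mathcal Q_\mu$ vanishes on $\mathcal S_{22}$.*

**Proof:**

(a) Orthogonality of $X_\mu-X_\nu$ and $S_\mu-S_\nu$ gives

$$\|H_\mu\|^2+\sigma^{-1}\|H_\mu^{-1}\|^2=(X_\mu\bullet S_\nu+X_\nu\bullet S_\mu)/\nu=n(\mu+\nu)/\nu\le2n/\sigma .$$

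The limit follows from $H_\mu=D_\nu^{-1/2}(I+O(\mu))D_\mu^{1/2}$.

(b) The matrix $P_\mu$ is meromorphic in $\sqrt\mu$, and hence so is $\mathcal P_\mu$. Being bounded, $\mathcal P_\mu$ is analytic in $\sqrt\mu$ at zero. Taking limits in $\mathcal N_\nu=H_\mu\mathcal N_\mu H_\mu^T$ shows that the range of $\mathcal P_0$ is invariant under $U\mapsto HUH$. The three block spaces are the eigenspaces of this map, so the range splits along them.

(c) Differentiating $X_\mu S_\mu=\mu I$ gives

$$\mu P\dot X_\mu P^T+P^{-T}\dot S_\mu P^{-1}=I. \tag{4}$$

The two terms are $\mathcal P_\mu I$ and $\mathcal Q_\mu I$. The first is $O(\sqrt\mu)$ outside its $22$ block, and the second is $O(\sqrt\mu)$ outside its $11$ block.

(d) Suppose $U=\mathcal P_0U\in\mathcal S_{11}$. Then $Y:=\lim P^{-1}(\mathcal P_\mu U)P^{-T}$ belongs to $\mathcal N$, and its range lies in that of $X_*$. So $X_*+tY$ is optimal for small $t$. Hence $Y=0$, and therefore $U=0$. The dual argument uses $\lim\mu P^T(\mathcal Q_\mu T)P$. □

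**Geometric means.** The mean $Y_1\#Y_2$ is the positive definite solution $Y$ of $YY_2^{-1}Y=Y_1$. We need to expand such means uniformly, although $D$ becomes singular.

Call a function of $E$ *tame* if it is $C^2$ on a ball about zero and is bounded there together with its first two derivatives. The radius and the bounds must be independent of $\sigma$ and of small $\mu$. Sums and products of tame functions are tame. So is the inverse of a tame function whose value at zero has a uniformly bounded inverse.

A positive definite matrix function $Y(E)$ has *weight $a$* if

$$Y=\tau QD^{a/2}\hat YD^{a/2}Q^T,$$

where $\tau>0$ is independent of $E$, $\hat Y$ is tame, and $\hat Y(0)=I$. Thus $X$, $S$ and $I$ have weights $1$, $-1$ and $0$, and inversion negates the weight.

For symmetric $Z$ define

$$(\mathcal W_cZ)_{ij}:=\frac{d_j^c-d_i^c}{d_i^c+d_j^c}Z_{ij},\qquad \mathcal B_cZ:=Z+\mathcal W_cZ .$$

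These operators have norm at most two. The matrix $\mathcal B_cZ$ is the unique $B$ for which $\operatorname{sym}B=Z$ and $D^cB$ is symmetric.

**Lemma 2.2** *Let $Y_1$ and $Y_2$ have weights $a$ and $b$, and put $c:=(a-b)/2$. Then $Y_1\#Y_2$ has weight $(a+b)/2$. Moreover,*

$$Y_1\#Y_2=\sqrt{\tau_1\tau_2}\,QD^{a/2}BD^{b/2}Q^T,\qquad B=I+\tfrac12\mathcal B_c(\hat Y_1+\hat Y_2-2I)+O(\|E\|^2),$$

*with $B$ tame.*

**Proof:**

Consider $B\hat Y_2^{-1}B^T=\hat Y_1$, with $B=I+\mathcal B_cZ$, as an equation in symmetric $Z$. Its derivative in $Z$ at $(Z,E)=(0,0)$ is twice the identity. Its first and second derivatives are uniformly bounded nearby. The implicit function theorem therefore gives a tame solution with the stated expansion.

Now $D^{a/2}BD^{b/2}=D^{(a+b)/4}\hat YD^{(a+b)/4}$, where

$$(\hat Y-I)_{ij}=\frac{2(d_id_j)^{c/2}}{d_i^c+d_j^c}Z_{ij}.$$

Thus $\hat Y$ is symmetric and tame, and it is positive definite on a fixed ball. The matrix in the statement is consequently positive definite, and it solves the equation defining the mean. □

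## 3 The twenty search directions

Put $W:=X\#S^{-1}$ and $J:=X\#S$. At a feasible iterate, every direction has $(\Delta X,\Delta S)\in\mathcal N\times\mathcal N^\perp$. The remaining equations in [13, Sections 3 and 4] fall into four groups.

**Group I: AHO, Gu, Toh.** These have the Monteiro-Zhang form [10]

$$\operatorname{sym}\big(M(XS+\Delta XS+X\Delta S-\nu I)\big)=0. \tag{5}$$

AHO has $M=I$. For the other two, choose orthonormal eigenvectors $q_i$ of $S^{1/2}XS^{1/2}$ and put $\Pi_i:=S^{-1/2}q_iq_i^TS^{1/2}$. The scalings of Gu [2] and Toh [14] can be written, respectively, as

$$M=\sum_i\Pi_i^T\Pi_i/\|\Pi_i\|^2,\qquad M=\sum_i\Pi_i^T\Pi_i/\|\Pi_i\|. \tag{6}$$

Both are positive definite, since $\sum_i\Pi_i=I$. If $XS$ has distinct eigenvalues, the $\Pi_i$ are its spectral projectors. Otherwise we allow any choice of the $q_i$.

**Group II: the Monteiro-Tsuchiya directions [9] and their relatives.** These satisfy

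$$\begin{aligned}\Delta X-LX-XL^T&=\omega(\nu S^{-1}-X),\\ \Delta S+SL+L^TS&=(1-\omega)(\nu X^{-1}-S),\end{aligned} \tag{7}$$

where $L$ is an auxiliary matrix such that $NL$ is symmetric.

- With $\omega=0$, the choices $N=S$, $X^{-1}$, $W^{-1}$, $X^{-1/2}$, $I$, $J^{-1}$ and $X^{-1}\#W^{-1}$ give H..K..M, dual H..K..M, NT, X-MT, MTI, MTJ and MTW.
- With $\omega=1/2$, the choices $N=W^{-1/2}$ and $I$ give V and V2.
- With $\omega=1$, the choice $N=S^{1/2}$ gives S-MT. Requiring instead that $L$ be upper triangular gives S-Chol-MT.

Todd's auxiliary variable $Z$ corresponds to $L=ZN$, except for S-MT, where $L=S^{-1/2}Z$. Since $Y^{1/2}=Y\#I$, Lemma 2.2 shows that every $N$ above has a weight.

**Group III: Half, J2, IHalf, J.** These satisfy

$$\Delta X+K\Delta SK^T=R, \tag{8}$$

with $K$ and $R$ given below. Half was also studied by Tseng [15].

| Direction | $K$ | $R$ |
|---|---|---|
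| Half | $S^{-1/2}X^{1/2}$ | $\nu S^{-1}-\frac12(KSK^T+X)$ |
| J2 | $S^{-1}J$ | $\nu S^{-1}-X$ |
| IHalf | $X^{1/2}S^{-1/2}$ | $\frac\nu2(S^{-1}+KX^{-1}K^T)-X$ |
| J | $JS^{-1}$ | $\nu\operatorname{sym}(KJ^{-1})-X$ |

**Group IV: Primal, SXS.** The equations are, respectively,

$$\nu\Delta X+X\Delta SX=\nu X-XSX$$

and

$$\Delta X+\operatorname{sym}\big((2X-\nu S^{-1})\Delta SS^{-1}\big)=\nu S^{-1}-X.$$

## 4 Linearization of a full step

A small example shows the mechanism. Let $n=2$, and minimize $X_{22}$ subject to $X_{11}=1$. The pair

$$X=\begin{pmatrix}1&u\\u&\mu\end{pmatrix},\qquad S=\begin{pmatrix}\mu&0\\0&1\end{pmatrix}$$

has $\delta=\sqrt2\,|u|/\sqrt\mu$. An H..K..M step multiplies $u$ by $(1-\sigma)/2$, and hence multiplies $\delta$ by $(1-\sigma)/(2\sqrt\sigma)$. To first order, a Half step multiplies $u$ by $(1-\sigma)\sqrt\mu/(1+\sqrt\mu)$, which tends to zero with $\mu$.

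In general, put $\nu=\sigma\mu$ and $\rho:=1-\sigma$. Scale the step as in (1), and write $Y:=\Delta\hat X+\Delta\hat S$. Then $\Delta\hat X=\mathcal P_\mu Y$ and $\Delta\hat S=\mathcal Q_\mu Y$. The new iterate has coordinate $G(E):=E+Y$ at $\mu$. Define

$$\gamma:=\begin{cases}0&\text{for AHO, Half and J2},\\ 1/2&\text{for Group II},\\ 1&\text{for IHalf and J}.\end{cases}$$

**Proposition 4.1** *Assume (A1). For these sixteen directions and small $\mu$, the step is uniquely defined on a fixed ball about $E=0$. The map $G$ is tame, $G(0)=-\rho I$, and, uniformly in $\sigma$,*

$$G'(0)E=\rho\begin{pmatrix}U_{11}&\gamma E_{12}\\ \gamma E_{21}&T_{22}\end{pmatrix}+O(\sqrt\mu\,\|E\|). \tag{9}$$

**Proof:**

We write $\approx$ for equality up to the error in (9). In each case the scaled linear system will have tame coefficients and a uniformly bounded inverse at $E=0$. This gives uniqueness and tameness. At $E=0$ we will find $Y=-\rho I$, so that Lemma 2.1(c) gives

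$$\Delta\hat X=-\rho I_2+O(\sqrt\mu),\qquad \Delta\hat S=-\rho I_1+O(\sqrt\mu). \tag{10}$$

*AHO.* Equation (5) becomes

$$\mathcal T(\hat X\hat S+\Delta\hat X\hat S+\hat X\Delta\hat S-\sigma I)=0,\qquad (\mathcal TK)_{ij}:=\frac{d_iK_{ij}+d_jK_{ji}}{d_i+d_j}.$$

The operator $\mathcal T$ is bounded and fixes symmetric matrices. At $E=0$ the system therefore reads $Y=-\rho I$. Differentiating and using (10), we get

$$G'(0)E\approx\rho\,\mathcal T(I_2T+UI_1)=\rho\,\mathcal T\begin{pmatrix}U_{11}&0\\E_{21}&T_{22}\end{pmatrix}.$$

For $i>r\ge j$ we have $d_i/(d_i+d_j)=O(\mu)$. This proves (9) with $\gamma=0$.

*Group II.* With $\hat L:=PLP^{-1}$, the scaled equations are (7) with hats and with $\sigma$ in place of $\nu$. We first show that the admissible matrices can be parametrized as $\hat L=\mathcal K_EZ$, with $Z$ symmetric, where $\mathcal K_E$ is a tame linear operator satisfying

$$\operatorname{sym}\mathcal K_0Z=Z,\qquad \mathcal K_0I=I,\qquad \mathcal K_0I_2=I_2+O(\sqrt\mu). \tag{11}$$

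Suppose $N$ has weight $a$, and put $c:=a+1$. The constraint on $\hat L$ is that $D^{c/2}\hat ND^{c/2}\hat L$ be symmetric. Take the Cholesky factorization $\hat N=\Phi^T\Phi$, with the indices ordered by decreasing $d_i^c$. Then $\Psi:=D^{-c/2}\Phi D^{c/2}$ is tame, since each nonzero entry of $\Phi$ is multiplied by a factor of at most one. Also $\Psi(0)=I$ and $D^{c/2}\hat ND^{c/2}=\Psi^TD^c\Psi$. Thus $\mathcal K_EZ:=\Psi^{-1}(\mathcal B_cZ)\Psi$ has the required properties.

For S-Chol-MT, the constraint is that $\tilde Q^T\hat L\tilde Q$ be upper triangular, where $\tilde Q$ is the orthogonal factor in a QR factorization of $P$. Let $\mathcal K_EZ$ be the unique such matrix with symmetric part $Z$. This operator is bounded and independent of $E$. Consider the orthogonal projection onto the span of the first $j$ columns of $P$. As in Lemma 2.1(b), it is analytic in $\sqrt\mu$, and its limiting range is invariant under $H$. It therefore commutes with $I_2$ up to $O(\sqrt\mu)$. Since this holds for every $j$, the matrix $\tilde Q^TI_2\tilde Q$ is diagonal up to $O(\sqrt\mu)$. This gives (11).

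At $E=0$ the system in $(Y,Z)$ is

$$\mathcal P_\mu Y-2Z=-\omega\rho I,\qquad \mathcal Q_\mu Y+2Z=-(1-\omega)\rho I.$$

It has a bounded inverse, and it gives $Y=-\rho I$ and $2\hat L=\rho(\omega I-I_2)+O(\sqrt\mu)$. For general $E$, add the two scaled equations. The terms $\hat L+\hat L^T$ cancel, leaving

$$Y=2\operatorname{sym}(\hat LU-T\hat L)+\omega(\sigma\hat S^{-1}-\hat X)+(1-\omega)(\sigma\hat X^{-1}-\hat S).$$

Only the value of $\hat L$ at zero enters the derivative. Hence

$$G'(0)E\approx\rho\big[\operatorname{sym}((\omega I-I_2)(U-T))+\omega T+(1-\omega)U\big]=\rho\operatorname{sym}(I_1U+I_2T).$$

This is (9) with $\gamma=1/2$.

*Group III.* Lemma 2.2 gives

$$X^{1/2}=QD^{1/2}B_1Q^T,\quad S^{-1/2}=\mu^{-1/2}QD^{1/2}B_2Q^T,\quad J=\mu^{1/2}QD^{1/2}B_3D^{-1/2}Q^T.$$

The $B_i$ are tame, and to first order they equal $I+\frac12\mathcal B_{1/2}U$, $I-\frac12\mathcal B_{1/2}T$ and $I+\frac12\mathcal B_1E$.

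Equation (8) becomes $\Delta\hat X+\hat K\Delta\hat S\hat K^T=\hat R$, where $\hat K:=\sqrt\mu PKP^T$ and $\hat R:=PRP^T$. We have $\hat K=B_2B_1^T$ for Half and $\hat K=\hat S^{-1}B_3^T$ for J2. IHalf and J have the respective transposes. Consequently

$$\hat K=I+\tfrac12(U-T)+\tfrac\varepsilon2\mathcal W_cE+O(\|E\|^2). \tag{12}$$

Here $\varepsilon=-1$ for Half and J2, and $\varepsilon=1$ for IHalf and J. Also $c=1/2$ for Half and IHalf, and $c=1$ for J2 and J.

The matrix $\hat R$ is given by the table in Section 3, with hats, with $\sigma$ for $\nu$, and with $B_3^{-T}$ for $J^{-1}$. By (12), to first order $\hat K\hat S\hat K^T$ equals $I+U$, while $\hat K\hat X^{-1}\hat K^T$ and $\operatorname{sym}(\hat KB_3^{-T})$ both equal $I-T$. So in all four cases $\hat R$ is tame and

$$\hat R=-\rho I-U-\sigma T+O(\|E\|^2).$$

At $E=0$ the system reads $Y=-\rho I$. Differentiating and using (10) and (12), we obtain

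$$G'(0)E\approx\rho\big[\operatorname{sym}(I_1U+I_2T)+\varepsilon\operatorname{sym}((\mathcal W_cE)I_1)\big].$$

The matrix $\mathcal W_cE$ is skew-symmetric, and its $21$ block is $E_{21}+O(\mu^c\|E\|)$. The last term therefore has zero diagonal blocks and adds $\varepsilon/2$ to the off-diagonal multiplier. Thus $\gamma=(1+\varepsilon)/2$. □

Let $F(E)$ be the coordinate of the new iterate at the new parameter $\nu$. By (4), $G(0)$ is the coordinate of the tangent point $z_\mu-(\mu-\nu)\dot z_\mu$. This point is within $O(\mu^2)$ of $z_\nu$. Hence

$$F(E)=F(0)+\mathcal R\big(G(E)-G(0)\big),\qquad \|F(0)\|=O(\mu/\sigma). \tag{13}$$

## 5 The Gu and Toh directions

The scalings (6) depend on the eigenvectors of $XS$, which are undetermined on the central path. We therefore avoid differentiating them. The idea is that a step with a well-conditioned scaling leaves an error nearly proportional to $\Gamma$. This error fixes the next eigenvectors, and so keeps the next scaling well conditioned.

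Put $\mathcal J_z(\Delta z):=\Delta XS+X\Delta S$. Differentiating $X_\mu S_\mu=\mu I$ twice gives

$$\mathcal J_{z_*}(\ddot z_*)=-2\Gamma. \tag{14}$$

We use an orthonormal basis in which $X_*=\operatorname{diag}(\Lambda,0)$ and $S_*=\operatorname{diag}(0,\Omega)$ are diagonal. The next lemma is a form of the nonsingularity results in [1, 4].

**Lemma 5.1** *Assume (A1) and (A2). For every $M\succ0$, the map $\Delta z\mapsto\operatorname{sym}(M\mathcal J_{z_*}\Delta z)$ is a bijection from $\mathcal N\times\mathcal N^\perp$ onto the symmetric matrices.*

**Proof:**

The dimensions agree, so it suffices to prove injectivity. The matrix

$$K:=\mathcal J_{z_*}\Delta z=\begin{pmatrix}\Lambda\Delta S_{11}&\Delta X_{12}\Omega+\Lambda\Delta S_{12}\\0&\Delta X_{22}\Omega\end{pmatrix} \tag{15}$$

has real eigenvalues. If $MK$ is skew-symmetric, then so is $M^{1/2}KM^{-1/2}$, and hence $K=0$. Then $\Delta S_{11}=0$, $\Delta X_{22}=0$ and

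$$0=\Delta X\bullet\Delta S=-2\|\Lambda^{1/2}\Delta S_{12}\Omega^{-1/2}\|^2.$$

So both off-diagonal blocks vanish. It follows that $z_*+t\Delta z$ is optimal for small $t$, and $\Delta z=0$. □

**Proposition 5.1** *Assume (A1)–(A3), and use the Gu or the Toh direction. Given $\beta>0$ and $0<\bar\sigma<1$, there are $\kappa,\bar\mu>0$ with the following property. If $\mu_0\le\bar\mu$ and*

$$\kappa\mu_k^2\le\mu_{k+1}\le\bar\sigma\mu_k\quad\text{for all }k,$$

*then every feasible $z^0$ sufficiently close to $z_{\mu_0}$ is $\beta$-trapped, and $\delta_{k+1}=O(\mu_k^2/\mu_{k+1})$. The same holds for AHO without (A3).*

**Proof:**

By (14) and (15), the eigenvalues of $\Gamma$ are real. Choose $\theta>0$ so that every real matrix within distance $\theta$ of $\Gamma$ has distinct real eigenvalues. Inserting the spectral projectors of these matrices into (6) gives a compact set $\mathcal M$ of positive definite matrices.

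Let $0<\epsilon\le1$. Call a strictly feasible pair $z$ *good at $\mu$* if

$$\|z-z_\mu\|\le\epsilon\mu\quad\text{and}\quad XS=\mu I+t\Gamma'\ \text{ for some $t>0$ and some $\Gamma'$ with }\|\Gamma'-\Gamma\|\le\theta.$$

At such a pair, $M\in\mathcal M$. With $z^+:=z+\Delta z$, equation (5) can be rewritten as

$$\operatorname{sym}\big(M\mathcal J_z(z^+-z_\nu)\big)=\operatorname{sym}\big(M(X-X_\nu)(S-S_\nu)\big).$$

We have $\mathcal J_z=\mathcal J_{z_*}+O(\mu)$. By Lemma 5.1 and compactness, the operator on the left has a uniformly bounded inverse for small $\mu$.

Since $\nu\le\bar\sigma\mu$, we also have $z-z_\nu=(\mu-\nu)(\dot z_*+O(\epsilon+\mu))$. Thus $(X-X_\nu)(S-S_\nu)=(\mu-\nu)^2(\Gamma+O(\epsilon+\mu))$. Using (14), we find

$$z^+-z_\nu=(\mu-\nu)^2\big(-\tfrac12\ddot z_*+O(\epsilon+\mu)\big). \tag{16}$$

Expanding the product about $z_\nu$ and using (14) again gives

$$X^+S^+=\nu I+(\mu-\nu)^2\big(\Gamma+O(\epsilon+\mu)\big). \tag{17}$$

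The implied constants depend only on the problem and on $\bar\sigma$.

Choose $\epsilon$ and $\bar\mu$ so that the last error term has norm at most $\theta$. By (16), both $\|z^+-z_\nu\|/\nu$ and the coordinate of $z^+$ at $\nu$ are $O(\mu^2/\nu)=O(1/\kappa)$. For large $\kappa$, the pair $z^+$ is therefore good at $\nu$. By (2), $\delta(z^+,\nu)$ is $O(\mu^2/\nu)$ and is at most $\beta$.

It remains to start the induction. At $z=z_{\mu_0}$, the scaled form of (5) is $\operatorname{sym}(\hat M(Y+\rho I))=0$, where $\hat M:=P^{-T}MP^{-1}\succ0$. For every $M\succ0$ its unique solution is $Y=-\rho I$. The resulting tangent point satisfies (16) by Taylor's theorem.

Now fix $\mu_0$ and let $z^0\to z_{\mu_0}$. The scalings (6) stay in a compact set of positive definite matrices, whichever $q_i$ are chosen. So $z^1$ tends to the tangent point, and (16) and (17) hold for the first step once $z^0$ is close enough.

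For AHO, take $\mathcal M=\{I\}$ and drop the second condition in the definition of a good pair. □

**Proposition 5.2** *Fix $X_*$ and $S_*$ as above, and suppose $0\le m-r(r+1)/2\le r(n-r)$. For almost every choice of $A_1,\dots,A_m$, the problem with $b_i=A_i\bullet X_*$ and $C=S_*$ satisfies (A1)–(A3).*

**Proof:**

Consider the square linear system in $(\dot X,\dot y,\dot S)$ consisting of the homogeneous constraints and $\operatorname{sym}\mathcal J_{z_*}\dot z=I$. Suppose that it is nonsingular. Then the $A_i$ are independent. The optimal pair is unique, since its difference from another one would lie in the kernel. By (15), $\dot S_{11}=\Lambda^{-1}$ and $\dot X_{22}=\Omega^{-1}$, so $z_*+t\dot z$ is strictly feasible for small $t>0$.

Uniqueness also gives the last two conditions in (A1), for otherwise $X=0$ or $S=0$ would be optimal. Thus (A1) and (A2) hold, and $\dot z=\dot z_*$.

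The determinant of this system is a polynomial in the $A_i$, and the discriminant of $\Gamma$ is a rational function of them. It suffices to find one instance where neither vanishes. Use the constraints

$$X_{11}-(A'\bullet X_{22})A=\Lambda, \tag{18}$$

and set $m-r(r+1)/2$ entries of $X_{12}$ to zero. Members of $\mathcal N^\perp$ then satisfy $\Delta S_{22}=-(A\bullet\Delta S_{11})A'$. By the proof of Lemma 5.1, an element of the kernel has $\Delta S_{11}=0$, $\Delta X_{22}=0$ and zero off-diagonal blocks. It is therefore zero. Solving the system gives

$$\Gamma=\operatorname{diag}\big((A'\bullet\Omega^{-1})A\Lambda^{-1},\ -(A\bullet\Lambda^{-1})\Omega^{-1}A'\big). \tag{19}$$

The eigenvalues are distinct when $A=\Lambda\operatorname{diag}(1,\dots,r)$ and $A'=\Omega\operatorname{diag}(1,\dots,n-r)$. □

The bounds on $m$ are necessary for (A2), by Lemma 2.1(d) and a dimension count.

## 6 Attraction properties of the search directions

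**A fixed ratio.** We now prove the classification stated in the introduction.

**Theorem 6.1** *Assume (A1), and let $\mu_{k+1}=\sigma\mu_k$ with $0<\sigma<1$.*

*(a) For AHO, Half and J2, the path attracts.*

*(b) For Gu and Toh, it attracts weakly if (A2) and (A3) hold.*

*(c) For the eleven directions of Group II, it attracts if $\sigma>3-2\sqrt2$ and repels if $\sigma<3-2\sqrt2$.*

*(d) For IHalf and J, it attracts if $\sigma>(3-\sqrt5)/2$ and repels if $\sigma<(3-\sqrt5)/2$.*

*(e) For Primal and SXS, it repels.*

*In particular, under (A1)–(A3), the path attracts weakly at every ratio for exactly five of the twenty directions: AHO, Toh, Gu, Half and J2.*

**Proof:**

Part (b) follows from Proposition 5.1.

For (a), (c) and (d), we let $\mu\to0$ in (13). By (3) and Lemma 2.1, the limit of $\mathcal R$ fixes every element of $\mathcal P_0\mathcal S_{11}$ and of $\mathcal Q_0\mathcal S_{22}$. It acts on $\mathcal S_{12}$ as multiplication by $\sigma^{-1/2}$. By (9), $F'(0)$ therefore tends to the operator $\mathcal L$ that equals $\rho\mathcal P_0$ on $\mathcal S_{11}$, equals $\rho\mathcal Q_0$ on $\mathcal S_{22}$, and acts on $\mathcal S_{12}$ as multiplication by

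$$\lambda:=\frac{\gamma(1-\sigma)}{\sqrt\sigma}.$$

The thresholds in (c) and (d) are the solutions of $\lambda=1$. Since $G$ is tame, for every $\epsilon>0$ there is a fixed ball about zero on which, for all small $\mu$,

$$\|F(E)-F(E')-\mathcal L(E-E')\|\le\epsilon\|E-E'\|. \tag{20}$$

Suppose $\lambda<1$. Then $\|\mathcal L\|<1$, and (13) and (20) give $\|F(E)\|\le q\|E\|+O(\mu)$ with $q<1$. Each sufficiently small ball is thus invariant once $\mu$ is small enough, and the coordinates tend to zero. By (2), the path attracts.

Suppose $\lambda>1$, and take $\epsilon=(\lambda-1)/4$. Choose $\beta$ so that trapped orbits stay in the ball where (20) holds. Write the difference of two trapped orbits as $Z_d+Z_o$, with $Z_d$ block diagonal and $Z_o\in\mathcal S_{12}$. If $\|Z_d\|\le\|Z_o\|$, then one step later

$$\|Z_d^+\|\le(1+2\epsilon)\|Z_o\|=(\lambda-2\epsilon)\|Z_o\|\le\|Z_o^+\|.$$

The inequality thus persists, and a nonzero $Z_o$ grows without bound, which is impossible. So distinct trapped starting points satisfy $\|Z_o\|<\|Z_d\|$. The trapped set is therefore a Lipschitz graph over a subset of $\mathcal S_{11}\oplus\mathcal S_{22}$. Since $\dim\mathcal S_{12}=r(n-r)>0$, it has measure zero.

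For (e), the scaled equations involve only $\hat X$, $\hat S$ and $\sigma$. At $E=0$ they are, for Primal and SXS respectively,

$$\sigma\Delta\hat X+\Delta\hat S=-\rho I,\qquad \Delta\hat X+(2-\sigma)\Delta\hat S=-\rho I.$$

Both systems have bounded inverses. By Lemma 2.1(c), as $(\mu,E)\to0$ the matrix $(\hat X+\Delta\hat X)(\hat S+\Delta\hat S)/\sigma$ tends to

$$I-\frac{\rho^2}{\sigma^2}I_2\qquad\text{or}\qquad I+\frac{\rho^2}{1-\rho^2}I_1,$$

respectively. That matrix is similar to $X^+S^+/\nu$, and each limit has an eigenvalue different from one. For small $\beta$ and $\mu_0$, no point is $\beta$-trapped. □

Part (a) already allows superlinear convergence without uniqueness. Start close enough to the end of the path, and use the ratio $1/j$ until $\mu_k$ and $\delta_k$ are small enough for attraction at the ratio $1/(j+1)$. Then switch to that ratio. Under (A2) we can prescribe the schedule in advance.

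**Superlinear schedules.** The next result distinguishes Half and J2 from the other three directions.

**Theorem 6.2** *Assume (A1) and (A2), and let $\mu_{k+1}=\mu_k^p$.*

*(a) If $1<p<2$, the path attracts weakly for AHO and, under (A3), for Gu and Toh.*

*(b) If $1<p<4/3$, it attracts weakly for Half and J2.*

*(c) There is a problem with $n=3$, satisfying (A1)–(A3), on which weak attraction fails for both Half and J2 whenever $4/3<p<2$.*

In case (a), Proposition 5.1 also permits $\mu_{k+1}=\kappa\mu_k^2$ with $\kappa$ large. The iterates then stay in a fixed neighborhood of the path, and the duality gap converges quadratically.

**Proof:**

Part (a) follows from Proposition 5.1.

For (b), Lemma 2.1(b) and (d) and equation (9) give $\|G'(0)\|=O(\sqrt\mu)$. By (13), tameness and Lemma 2.1(a),

$$\|F(E)\|=O\big((\mu+\sqrt\mu\,\|E\|+\|E\|^2)/\sigma\big),$$

uniformly in $\sigma$. If $\|E\|\le\sqrt\mu$ and $\sigma=\mu^{p-1}$, this is $O(\mu^{2-p})$. Since $2-p>p/2$, it is at most $\sqrt\nu$ for small $\mu$. The inequality $\|E\|\le\sqrt\mu$ is therefore preserved, which proves (b).

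For (c), use the problem (18) with $r=2$, $\Omega=A'=1$, the constraint $X_{12}=0$, and

$$\Lambda=\begin{pmatrix}1&0\\0&4\end{pmatrix},\qquad A=\begin{pmatrix}1&2\\2&-4\end{pmatrix}.$$

By (19), $\Gamma$ has eigenvalues $0$ and $\pm\sqrt2$, so (A1)–(A3) hold. Fix a small $\beta$. We show that $z^0=z_{\mu_0}$ is not $\beta$-trapped when $\mu_0$ is sufficiently small. Suppose that it is.

*A recursion for the leading block.* Conjugation by $\operatorname{diag}(1,1,-1)$ preserves the problem and the linear systems, so all iterates are block diagonal. The optimal value is zero, and hence $0<X_{22}\le X\bullet S=O(\mu)$. It follows that $X_{11}=\Lambda+O(\mu)$ and $\Delta X_{11}=O(\mu)$. In this example, redefine

$$T:=\Lambda^{1/2}S_{11}\Lambda^{1/2}/\mu-I,$$

which has norm $O(\beta+\mu)$.

For both directions, the leading block $K$ in (8) satisfies $K^TS_{11}K=X_{11}$, and $K^{-1}=O(\sqrt\mu)$. Solving (8) for $\Delta S_{11}$ gives

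$$S_{11}^+=\nu X_{11}^{-1}+\chi\,(S_{11}-K^{-1}X_{11}K^{-T})+O(\mu^2),$$

where $\chi=1/2$ for Half and $\chi=1$ for J2. The matrix $\mu^{-1/2}K^{-1}$ is a smooth function of $(X_{11},S_{11}/\mu)$, so we may replace $X_{11}$ by $\Lambda$ within the same error. After this replacement, put $B:=\mu^{-1/2}\Lambda^{1/2}K^{-1}\Lambda^{1/2}$. Then

$$\sigma T^+=\chi\,(B^TB-BB^T)+O(\mu). \tag{21}$$

Here $B$ is a smooth function of $T$ with $B(0)=I$ and $B^TB=I+T$. Also $\Lambda^cB$ is symmetric, with $c=1/2$ for Half and $c=1$ for J2. Write

$$T=\begin{pmatrix}t+u&v\\v&t-u\end{pmatrix},\qquad \zeta:=u+iv.$$

To first order, $B-I$ has symmetric part $T/2$, and the upper entry of its skew-symmetric part is $\frac v2\cdot\frac{4^c-1}{4^c+1}$. The commutator in (21) has trace zero. With $\alpha:=\chi(4^c-1)/(4^c+1)>0$, we obtain

$$\sigma\zeta^+=i\alpha\,\zeta\operatorname{Im}\zeta+O(\mu+\|T\|^3),\qquad \sigma t^+=O(\mu). \tag{22}$$

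*Growth of the error.* Below, $o(1)$ refers to $\mu_0\to0$. The first iterate is the tangent point, for which

$$X^1S^1=\mu_1I+(\mu_0-\mu_1)^2\dot X_{\mu_0}\dot S_{\mu_0}.$$

Thus $T_1=\mu_0^{2-p}(\Lambda^{-1/2}A\Lambda^{-1/2}+o(1))$. In other words, $\zeta_1=\mu_1^{2/p-1}(1+i+o(1))$ and $t_1=o(|\zeta_1|)$.

Fix $a$ with $2/p-1<a<1/2$, and write $|\zeta_k|=\mu_k^{a_k}$. We prove by induction that, for all $k\ge1$:

1. $|t_k|\le|\zeta_k|$;
2. $a_k\le a$;
3. $\arg\zeta_k$ is within $\pi/12$ of an odd multiple of $\pi/4$.

These hold for $k=1$. If they hold up to $k$, then $|\operatorname{Im}\zeta_k|\ge|\zeta_k|/2$, and (22) gives

$$\zeta_{k+1}=i\alpha\,\mu_k^{1-p}\zeta_k\operatorname{Im}\zeta_k\,\big(1+O(\mu_k^{1-2a}+|\zeta_k|)\big). \tag{23}$$

For small $\beta$ and $\mu_0$, it follows that

$$|\zeta_{k+1}|\ge\tfrac\alpha4\,\mu_k^{1-p}|\zeta_k|^2. \tag{24}$$

Hence $|t_{k+1}|/|\zeta_{k+1}|=O(\mu_k^{1-2a})$, which gives the first claim.

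Trapping implies $|\zeta_{k+1}|\le1$, so (24) gives $|\zeta_k|=O(\mu_k^{(p-1)/2})$. By (23), the argument changes by $\pm\pi/2$ with an error $O(\mu_k^{1-2a}+\mu_k^{(p-1)/2})$. These bounds sum to $o(1)$, which gives the third claim.

Finally, taking logarithms in (24) yields, uniformly in $k$,

$$p(a_{k+1}-a_k)\le(2-p)a_k+1-p+o(1)\le\tfrac12(4-3p)+o(1).$$

This gives the second claim. It also shows that $a_k$ decreases by at least a fixed positive amount at each step. Eventually $a_k<0$, contradicting $|\zeta_k|\le1$. □

## 7 Concluding remarks

Under (A1)–(A3), the directions that can be attracted to the central path at every fixed ratio are the five that Todd observed approaching it. The results also parallel his ranking. AHO has both uniform attraction and quadratic convergence. Gu and Toh have quadratic convergence, although we have proved only weak attraction for them. Half and J2 have uniform attraction, but in general cannot follow schedules of order between $4/3$ and $2$. Our analysis does not distinguish Toh from Gu.

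The behavior of Half and J2 comes from the sign of the skew-symmetric term in (12). That term cancels the off-diagonal error left by an NT step. Transposing $K$, which gives IHalf and J, doubles the error instead. The cancellation needs no Lyapunov equation: the Schur complement has entries $A_i\bullet(KA_jK^T)$, as for NT, although it need not be symmetric.

All our results are local, and they assume feasible iterates, full steps and exact arithmetic. They offer an explanation of the experiments in [13], but they do not analyze the code used there. Repulsion concerns general symmetric iterates; diagonal iterates of a linear program lie in a null set. It also does not exclude a later return to the neighborhood. We have not settled the two critical ratios, the case $p=4/3$, or the behavior of Gu and Toh when (A2) or (A3) fails.
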